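# On the Most Biased Coin Problem without an Answer Key

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the most biased coin problem one searches an infinite bag for a heavy coin, where heavy coins have frequency $\alpha$ and advantage $\epsilon$. Jamieson, Haas and Recht showed that unknown parameters square the cost of flipping every coin equally often, and that adaptive sampling removes the square. We show that the square returns, for every adaptive procedure, when the coins are crowd workers and nobody knows the correct answers. We also find the exact cost. If $K\ge\epsilon^{-\Omega(1)}$ workers may share a question, then for fixed $\alpha$ and error probability $\delta$ the optimal budget as $\epsilon\to0$ is

$$
\frac{1+o(1)}{2\epsilon^4\log\min\{K,\epsilon^{-2}\}}\left(\frac1\alpha-\frac1{1-\delta}+\log\frac{(1-\alpha)(1-\delta)}{\alpha\delta}\right)^2 .
$$

Up to a constant, this is the square of the Chandrasekaran–Karp bound divided by a logarithm. The lower bound holds for procedures that know $\alpha$ and $\epsilon$, and the matching algorithm needs neither once its budget is set. We also determine the exact cost of non-adaptive sampling, and show that revisiting old questions does not change the rate $\epsilon^{-4}/\log(1/\epsilon)$.

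## 1 Introduction

To test a candidate, one usually needs to know which answers are right. Suppose that a bag holds infinitely many coins. A fraction $\alpha$ are heavy, with mean $\theta_1=(1+\epsilon)/2$, and the rest are light, with mean $\theta_0=1/2$. A coin represents a worker, a flip represents a binary question, and heads means a correct answer. Chandrasekaran and Karp (2014) find a heavy coin with probability $1-\delta$ using at most

$$
\frac{64}{\epsilon^2}\left(\frac{1-\alpha}{\alpha}+\log\frac{(1-\alpha)(1-\delta)}{\alpha\delta}\right)\tag{1}
$$

flips in expectation, provided that the parameters are known.

Jamieson, Haas and Recht (2016) asked how much of this knowledge is needed. They proved that a strategy which flips every coin a fixed number of times can be forced to pay order $(\alpha\epsilon^2)^{-2}$. They also gave an adaptive strategy that knows nothing about $\alpha,\theta_0,\theta_1$ and comes within logarithmic factors of (1).

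All of these strategies still use one piece of knowledge: which side of the coin is heads. For workers, this means an answer key with at least order $\epsilon^{-2}$ entries. We ask how much of the guarantee survives without it. Several workers may answer the same question, but only their agreement is informative.

The answer is a second squaring, which adaptivity cannot undo. There is also an unexpected saving. Testing whether two given coins are correlated takes order $\epsilon^{-4}$ flips, yet a heavy coin can be found with $o(\epsilon^{-4})$ flips in total. Our contributions are as follows.

- We prove a lower bound for all adaptive procedures, with the exact leading constant as a function of $\alpha$, $\delta$ and the number of coins flipped together. We treat both fixed budgets and expected cost.
- We give an elimination algorithm that attains this constant and never returns to a discarded coin.
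- We find the exact constant for non-adaptive designs. Adaptivity is worth a factor of about $\log^2(1/\alpha)$, the square of its worth when the key and the parameters are known.

Table 1 collects the bounds. They are asymptotic in $\epsilon$, with $\alpha$ and $\delta$ fixed.

### 1.1 Motivation and Related Work

Hiring crowd workers is the main application in Jamieson et al. (2016), and workers are usually hired because labels are missing. Our observations follow the one-coin model of Dawid and Skene (1979), with the spammer–hammer population of Karger, Oh and Shah (2014). Work on this model mostly aims to recover the labels or to estimate every worker's reliability (Bonald and Combes, 2017). Heinecke and Reyzin (2019) select a good worker by first building a key through majority vote. Our algorithm never learns any entry of the key.

The literature on searching an infinite population includes Malloy, Tang and Nowak (2013), Aziz et al. (2018) and Gong and Sellke (2023). Lee and Valiant (2021) estimate the fraction of heavy coins. In these works each flip carries information about one coin only. Here the value of a flip depends on the unknown types of all the coins flipped with it.

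The closest earlier work concerns correlations. Our sampling protocol is that of Castro, Lugosi and Savalle (2014), who study the detection of correlated Gaussian coordinates. Liu and Bubeck (2014) use the same protocol to identify a most correlated subset. They prove a lower bound for uniform sampling and ask for one against adaptive strategies. Kamath, Baharav and Shomorony (2020) find the largest entries of a rank-one model by scoring one group of rows against another and eliminating in stages. Their budget contains a term of order $\epsilon^{-4}$ times a squared logarithm. Our algorithm shares both of their ingredients, but keeps only a polynomially small fraction of the coins at each stage. Amplifying a weak correlation by selecting an extreme sample also appears in Hadar and Shayevitz (2019). We know of no earlier derivation of the rate or the constants below.

The lower bound uses Stein's method for Gibbs measures, in the spirit of Chatterjee (2007). One estimate, the bound on $\mathbb E_p b^2$ in Lemma 4, is a case of the subadditivity of $\chi^2$ information (Evans et al., 2000). We prove what we need of both.

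### 1.2 Preliminaries

Logarithms are natural, $|v|$ is the Euclidean norm of a vector $v$, and $\sigma(x)=1/(1+e^{-x})$. Put $x_0=\log\frac{\alpha}{1-\alpha}$.

**Definition 1.** For $p\in[\alpha,1)$, let

$$
L(p)=\log\frac{p(1-\alpha)}{(1-p)\alpha},\qquad D(p)=\frac1\alpha-\frac1p+L(p).
$$

Thus $L(p)$ is the gain in log-odds from $\alpha$ to $p$, and

$$
D(\sigma(x))=\int_{x_0}^x\frac{du}{\sigma(u)}.\tag{2}
$$

The number $D(1-\delta)$ equals the bracket in (1) minus $\delta/(1-\delta)$.

### 1.3 The Problem Statement

The types $\xi_1,\xi_2,\dots$ are i.i.d. Bernoulli$(\alpha)$, and coin $i$ is heavy if $\xi_i=1$. The key $y_1,y_2,\dots$ is an independent sequence of fair signs. Given types and key, the outcomes $X_{it}\in\{-1,1\}$ are independent, with

$$
\mathbb E[X_{it}\mid \xi,y]=\epsilon\,\xi_i\,y_t .
$$

An observer who knew the key could form $y_tX_{it}$ and would face the usual problem. Our procedures see neither $\xi$ nor $y$. They may be randomized, and they follow Algorithm 1.

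> **Algorithm 1: The sampling protocol.**
>
> **For** rounds $t=1,2,\dots$, use the past observations to do one of the following:
>
> 1. select a *panel* $A_t$ of at most $K$ coins and observe $(X_{it})_{i\in A_t}$;
> 2. stop and output a coin $I$.

The cost is $N=\sum_t|A_t|$. A procedure has *budget* $T$ if $N\le T$ always. It is a *fixed design* if its panels are chosen before any observation. When $K=1$ all observations are independent fair signs, so some coins must be flipped together.

**Definition 2.** A procedure is *$\delta$-probably correct* at $(\alpha,\epsilon)$ if $\mathbb P(\xi_I=1)\ge1-\delta$.

Correctness is required at only one parameter pair, so our lower bounds allow the procedure to know it. Throughout, $\alpha\in(0,1/2]$, $\delta\in(0,1/2)$ and $\kappa>0$ are fixed, $\epsilon\to0$, and $\epsilon^{-\kappa}\le K\le\infty$. We write

$$
K_*=\min\{K,\epsilon^{-2}\},\qquad \Lambda=\log K_* .
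$$

The proofs are in the appendices.

## 2 Lower bounds

Section 2.1 treats arbitrary procedures that follow Algorithm 1. Section 2.2 gives a stronger bound for fixed designs, and Section 2.3 drops the protocol altogether.

### 2.1 Fully adaptive strategies

**Theorem 1.** *Every $\delta$-probably correct procedure with budget $T$ satisfies*

$$
T\ge(1-o(1))\frac{D(1-\delta)^2}{2\epsilon^4\Lambda}.
$$

Here is the intuition for the formula. Spend $T$ flips on a single panel of $n\ll\epsilon^{-2}$ coins, of which a fraction $p$ are heavy. The log-odds of each coin move by roughly a Gaussian of variance $p^2\epsilon^4T$. This does not depend on $n$: a wider panel allows fewer rounds, but gives a proportionally better guess at the key. Breadth is therefore free, and the best coin gains $p\sqrt{2\epsilon^4T\log n}$. An adaptive procedure divides both $T$ and $\log n$ among stages, so that later panels have larger $p$. This leads to the integral (2).

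Let $\operatorname{conv}D^2$ be the largest convex function below $D^2$ on $[\alpha,1)$.

**Corollary 1.** *Every $\delta$-probably correct procedure satisfies*

$$
\mathbb E[N]\ge\frac{(\operatorname{conv}D^2)(1-\delta)-o(1)}{2\epsilon^4\Lambda}.
$$

*For $\delta\le1/4$ we have $(\operatorname{conv}D^2)(1-\delta)\ge\frac12D(1-2\delta)^2$.*

**Remark 1.** For $\delta\le1/8$, the expected cost is at least an absolute constant times $(\alpha\epsilon^2)^{-2}/\log(1/\epsilon)$ once $\epsilon$ is small. Apart from the logarithm, this is the rate that Jamieson et al. (2016, Corollary 2) proved for fixed sample sizes. Without a key it applies to every procedure.

**Remark 2.** Their lower bounds reduce identification to detecting the mixture. That reduction cannot give Theorem 1. If $K=\infty$, the absolute sum of the outcomes in one round with $O((\alpha\epsilon)^{-2})$ coins already detects the mixture. We instead show that a simple online score predicts the type of any coin the procedure can select, and then bound how fast the largest score can grow.

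### 2.2 Fixed designs

Fixed designs include the strategies that flip every coin equally often. They may also use overlapping panels of different sizes.

**Theorem 2.** *Every $\delta$-probably correct fixed design with budget $T$ satisfies*

$$
T\ge(1-o(1))\frac{L(1-\delta)^2}{2\alpha^2\epsilon^4\Lambda}.
$$

**Remark 3.** Both theorems are attained in Section 3. The gain from adaptivity is therefore exactly $\big(L(1-\delta)/(\alpha D(1-\delta))\big)^2$, which is asymptotic to $\log^2(1/\alpha)$ for small $\alpha$.

### 2.3 Strategies that revisit old questions

Call a procedure *unrestricted* if it reads the entries $X_{it}$ one at a time, in any adaptive order, at unit cost each. It may put an old question to a new worker, and there is no limit $K$.

**Theorem 3.** *Every $\delta$-probably correct unrestricted procedure with budget $T$ satisfies*

$$
T\ge(1-o(1))\frac{L(1-\delta)^2}{4\epsilon^4\log(1/\epsilon)}.
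$$

The rate in $\epsilon$ thus does not depend on the protocol. Since $D(1-\delta)/L(1-\delta)\to1$ as $\delta\to0$, the constants also agree in that limit.

| Setting | With a key (expected flips) | Without a key (optimal budget, up to $1+o(1)$) |
|---|---|---|
| Fixed sample size | $O\big(\frac{\log(1/(\alpha\delta))}{\alpha\epsilon^2}\big)$ | $\frac{L^2}{2\alpha^2\epsilon^4\Lambda}$ |
| Adaptive | $O\big(\frac{1/\alpha+L}{\epsilon^2}\big)$ | $\frac{D^2}{2\epsilon^4\Lambda}$ |
| Unrestricted | $O\big(\frac{1/\alpha+L}{\epsilon^2}\big)$ | between $\frac{L^2}{4\epsilon^4\log(1/\epsilon)}$ and $\frac{D^2}{4\epsilon^4\log(1/\epsilon)}$ |

*Table 1: Here $L=L(1-\delta)$ and $D=D(1-\delta)$. The bounds with a key are from Jamieson et al. (2016, Theorem 4) and Chandrasekaran and Karp (2014). Without a key, the first row refers to fixed designs.*

## 3 Upper bounds and algorithms

One algorithm gives all of the upper bounds. In each stage most coins act as referees, and their vote stands in for the key. The remaining coins are tested against that vote at a very high threshold.

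> **Algorithm 2: Elimination by referees.**
>
> **Given** a budget $T$, a limit $K$, a number of stages $R$, and $\nu\in(0,1)$.
>
> **Set** $\omega=\min\{K,\sqrt T\}^{(1-\nu)/R}$, $z=\sqrt{2(1-\nu)\log\omega}$ and $n_k=\lfloor\omega^{R-k}\rfloor$. **Draw** $n_0$ coins.
>
> **Repeat** for $k=0,\dots,R-1$:
>
> 1. Flip the $n_k$ coins together for $\lfloor T/(Rn_k)\rfloor$ rounds.
> 2. Call the first $\lceil n_k/\log\omega\rceil$ coins candidates and the others referees. Let $c_t$ be the sum of the referees' outcomes in round $t$ of this stage.
> 3. Say that candidate $i$ passes if $\sum_tc_tX_{it}>z|c|$.
> 4. Keep the first $n_{k+1}$ candidates that pass. If there are too few, stop and output any coin in hand.
>
> **Output** the remaining coin.

**Theorem 4.** *Fix $\tau>0$, $R$ and $\nu$, and let $T=\lfloor\tau/(\epsilon^4\Lambda)\rfloor$. The probability that Algorithm 2 outputs a heavy coin tends to $\sigma(u_R)$, where*

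$$
u_0=x_0,\qquad u_{k+1}=u_k+\frac{(1-\nu)\sqrt{2\tau}}{R}\,\sigma(u_k).
$$

### 3.1 Fixed sample strategy

With $R=1$, every coin is flipped the same number of times and the design is fixed.

**Corollary 2.** *There is a $\delta$-probably correct fixed design with budget $(1+o(1))L(1-\delta)^2/(2\alpha^2\epsilon^4\Lambda)$.*

### 3.2 Fully adaptive strategy

With more stages, the coins that pass one test become better referees for the next.

**Corollary 3.** *There is a $\delta$-probably correct procedure with budget $(1+o(1))D(1-\delta)^2/(2\epsilon^4\Lambda)$. The bound on $\mathbb E[N]$ in Corollary 1 is also attained.*

**Remark 4.** Algorithm 2 does not use $\alpha$ or $\epsilon$. They are needed only to decide which budget gives a desired $\delta$.

## 4 Conclusion

Adaptive sampling makes ignorance of $\alpha,\theta_0,\theta_1$ nearly free, but it cannot do the same for ignorance of the answer key. Without the key, the optimal cost is the square of the classical one divided by the logarithm of the useful panel size.

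Two questions remain open. The first is whether Theorem 3 holds with $D$ in place of $L$. The second concerns $\alpha$ tending to zero with $\epsilon$, where our formula cannot hold uniformly. For fixed $\delta$ and large $K$, one can flip $O(1/\alpha)$ coins together and choose from the pair that agrees most often. By Hoeffding's inequality this needs only $O(\epsilon^{-4}\alpha^{-1}\log(1/\alpha))$ flips, which is less than our formula for very small $\alpha$.

## A Proofs of Lower Bounds

Fix $\tau>0$ and set

$$
\rho=\epsilon^2,\qquad\beta=\operatorname{artanh}\epsilon,\qquad T=\Big\lfloor\frac{\tau}{\rho^2\Lambda}\Big\rfloor,\qquad\eta=\rho^2T\le\frac\tau\Lambda,\qquad n=T+1 .
$$

Constants $C$ depend only on $\alpha,\kappa,\tau$. In particular, $\log n\le C\Lambda$. The symbol $o_P(1)$ denotes a term tending to zero in probability, and all error terms are uniform over procedures with budget $T$.

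By conditioning on its internal randomness, we may assume that the procedure is deterministic. By numbering coins in order of first use, we may assume that it uses only coins $1,\dots,n$.

### A.1 The main estimate

**Proposition 1.** *For every procedure with budget $T$ there is a random variable $\hat p\in[\alpha,1-1/C]$ such that*

$$
\mathbb P(\xi_I=1)\le\mathbb E\hat p+o(1),\qquad D(\hat p)^2\le2\rho^2\Lambda N+o_P(1).
$$

*For a fixed design, the second inequality holds with $L(\hat p)/\alpha$ in place of $D(\hat p)$.*

Pad the procedure with empty panels so that it has $T$ rounds, and set $X_{it}=0$ for $i\notin A_t$. Call round $t$ *large* if $\rho|A_t|>\alpha^{-2}$, and *small* otherwise. After each large round we reveal $y_t$ to the procedure, which can only help it.

Let $\mathbb E_t$ denote expectation given $\xi$ and the observations before round $t$. Under this conditioning, the light outcomes in round $t$ are fair signs, independent of each other, of $y_t$, and of the heavy outcomes. For every vector $d$ fixed by the conditioning,

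$$
\mathbb E_t\Big(\sum_jd_jX_{jt}\Big)^2\le(1+\rho|A_t|)\,|d|^2.\tag{3}
$$

**Lemma 1.** *Consider at most $n$ processes $M=\sum_kc_ks_k$, each in its own filtration, where $c_k$ is predictable and $s_k$ is a fair sign independent of the past. Put $V=\sum_kc_k^2$. Outside an event of probability $n^{-12}$, each process with $V\le n^4$ satisfies $\sup M^2\le C\Lambda(V+1/n)$.*

*Proof.* The supermartingales $\exp(\lambda M-\lambda^2\sum c_k^2/2)$ give $\mathbb P(\sup M^2\ge2uv,\ V\le v)\le2e^{-u}$. Take $u=14\log n$, and a union bound over the processes and over dyadic $v\in[1/n,2n^4]$. ∎

**Step 1: The odds of a coin given all other types.**

For a function $f$ of $\xi$, let $f^{j\to a}$ be its value when $\xi_j$ is set to $a$. The conditional mean of $y_t$, given $\xi$ and the observations, is

$$
m_t=\tanh\Big(\beta\sum_j\xi_jX_{jt}\Big)\ \text{ in small rounds},\qquad m_t=y_t\ \text{ in large rounds}.
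$$

Changing $\xi_j$ from 0 to 1 multiplies the likelihood of round $t$ by $1+\epsilon X_{jt}m_t^{j\to0}$. The posterior odds of $\xi_j$, given all other types, are therefore

$$
r_j(t)=e^{x_0}\prod_{s\le t}\big(1+\epsilon X_{js}m_s^{j\to0}\big).
$$

Put $U_j(t)=\xi_j-(1-\xi_j)r_j(t)$. For every function $f$ of $\xi$ and the first $t$ rounds, averaging over $\xi_j$ gives the Stein identity

$$
\mathbb E[U_j(t)f]=\mathbb E\big[\xi_j(f-f^{j\to0})\big].\tag{4}
$$

We have $\mathbb E_tm_t^2\le3\rho|A_t|$. This is trivial if $\rho|A_t|\ge1$, and follows from (3) otherwise. Since $e^u\le1+2u$ on $[0,1]$, we get $\mathbb P(\sum_tm_t^2>7\rho T)\le e^{-\rho T}$.

Let $r_*$ be the maximum of $r_j(t)$ over all light $j$ and all $t$. Use $|\log(1+u)-u|\le u^2$ for $|u|\le1/2$, and apply Lemma 1 to $\epsilon\sum_sX_{js}m_s$. Since $\Lambda\eta\le\tau$, there is a constant $\bar r\ge1$ such that, outside an event of probability $O(n^{-12})$,

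$$
\rho\sum_tm_t^2\le7\eta,\qquad r_*\le\bar r,\qquad\Big|\log r_j(t)-x_0-\epsilon\sum_{s\le t}X_{js}m_s\Big|\le7\eta\tag{5}
$$

for all light $j$ and all $t$.

For light $j$ we also have $\mathbb E_t(1+\epsilon X_{jt}m_t)^4\le\exp(21\rho^2|A_t|)$, so $\mathbb Er_*^4\le Cn^2$. By Cauchy–Schwarz, an event of probability $O(n^{-12})$ contributes $o(1)$ to the second moment of any variable bounded by $Cn^2(1+r_*)$. This covers every exceptional event in Step 4.

**Step 2: An online score.**

We define scores $x_i(t)$ from the observations alone. Start from $x_i(0)=x_0$, and write

$$
o_i=\min\{e^{x_i},\bar r\},\qquad p_i=\frac{o_i}{1+o_i}.
$$

The update is $x_i(t)=x_i(t-1)+\epsilon X_{it}b_{it}$. In large rounds $b_{it}=y_t$, and in small rounds

$$
b_{it}=\tanh\Big(\sum_{j\ne i}\operatorname{artanh}\big(\epsilon p_j(t-1)\big)X_{jt}\Big).
$$

For light $i$, define $G_i=\epsilon\sum_{t\le T}X_{it}(m_t-b_{it})$. When (5) holds,

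$$
|r_i(T)-o_i(T)|\le\bar r\,(|G_i|+7\eta).\tag{6}
$$

The errors on the panel at the start of round $t$ form the vector $d_t$, with entries

$$
d_{tj}=\mathbf 1\{j\in A_t\}(1-\xi_j)\big(r_j(t-1)-o_j(t-1)\big).
$$

We do not claim that every $G_i$ is small. We will show that the procedure cannot select a coin for which it is large.

**Step 3: A Stein equation for one round.**

**Lemma 2.** *Consider a small round with panel $A$ and a light coin $i\in A$. Omit the round index, and take $p_j,o_j$ at the start of the round. There are coefficients $\gamma_j$, for $j\in A\setminus\{i\}$, such that $\gamma_j$ depends on neither $\xi_j$ nor $X_i$, and*

$$
m-b_i=\sum_j\gamma_j\widetilde U_j,\qquad\text{where }\ \widetilde U_j=\xi_j-(1-\xi_j)o_j(1+\epsilon X_jm).
$$

*Moreover, $\gamma_j=\epsilon(1-p_j)X_j\Gamma+O(\rho)$, where $\Gamma\in[0,C]$ is the same for all $j$.*

*Proof.* All sums and products run over $A\setminus\{i\}$. For $u\in[-1,1]$, put

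$$
P_u=\prod_j(1+\epsilon u\xi_jX_j),\qquad Z_u=\prod_j(1+\epsilon up_jX_j),
$$

and let $P=P_1+P_{-1}$ and $Z=Z_1+Z_{-1}$. Then $m=(P_1-P_{-1})/P$ and $b_i=(Z_1-Z_{-1})/Z$. Hence

$$
m-b_i=\frac{2Z_1Z_{-1}}{ZP}\int_{-1}^1\frac{d}{du}\frac{P_u}{Z_u}\,du,\qquad
\frac{d}{du}\frac{P_u}{Z_u}=\sum_j\frac{\epsilon X_j(\xi_j-p_j)P_u^{j\to0}}{Z_u(1+\epsilon up_jX_j)}.
$$

Checking the two values of $\xi_j$ shows that $(\xi_j-p_j)/P=(1-p_j)\widetilde U_j/P^{j\to1}$. The identity therefore holds with

$$
\gamma_j=\epsilon(1-p_j)X_j\,\frac{2Z_1Z_{-1}}{ZP^{j\to1}}\int_{-1}^1\frac{P_u^{j\to0}}{Z_u(1+\epsilon up_jX_j)}\,du ,
$$

which involves neither $\xi_j$ nor $X_i$. Up to a factor $1+O(\epsilon)$, this equals $\epsilon(1-p_j)X_j\Gamma$, where

$$
\Gamma=\frac{2Z_1Z_{-1}}{ZP}\int_{-1}^1\frac{P_u}{Z_u}\,du .
$$

Put $a=\epsilon\sum\xi_jX_j$ and $a'=\epsilon\sum p_jX_j$. The round is small, so $P_u=e^{ua+O(1)}$ and $Z_u=e^{ua'+O(1)}$. Thus $\Gamma\le Ce^{|a-a'|-|a|-|a'|}\le C$. ∎

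**Step 4: The score is accurate at any selected coin.**

**Lemma 3.** *We have $\mathbb E\big[(1-\xi_I)(r_I(T)-o_I(T))^2\big]=o(1)$ and $\sum_t\mathbb E|d_t|^2=o(T)$.*

*Proof.* For light $i$, let $\gamma_{itj}$ be the coefficients of Lemma 2 in round $t$, and set them to zero wherever that lemma does not define them. Define vectors $v_i(t)$ and $w_i(t)$ by

$$
v_{ij}(t)=\epsilon\sum_{s\le t}X_{is}\gamma_{isj},\qquad w_{ij}(t)=\epsilon\sum_{s\le t}X_{is}\big(m_s-m_s^{j\to0}\big).
$$

Then $v_{ij}$ does not depend on $\xi_j$, and $w_{ij}(T)=G_i-G_i^{j\to0}$. Large rounds contribute to neither vector.

*Both vectors are short.* In a small round with $i\in A_t$, consider the three vectors $g$ with entries

$$
\gamma_{itj},\qquad\gamma_{itj}(1+\epsilon X_{jt}m_t),\qquad m_t-m_t^{j\to0}.
$$

None depends on $X_{it}$. Each is supported on $A_t\setminus\{i\}$, where it has the form $g_j=\epsilon a_jX_{jt}\Gamma+O(\rho)$ with $|\Gamma|\le C$. For the first two, $a_j=1-p_j(t-1)$. For the third, Taylor's theorem gives $a_j=\xi_j$ and $\Gamma=1-m_t^2$. Since $\rho|A_t|\le C$, every vector $d$ satisfies

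$$
|g|^2\le C\rho|A_t|,\qquad\langle d,g\rangle^2\le C\rho\Big[\Big(\sum_jd_ja_jX_{jt}\Big)^2+|d|^2\Big].\tag{7}
$$

Let $v_*$ be the maximum of $|v_i(t)|$ over all light $i$ and all $t$, and define $w_*$ likewise. Expanding the square gives

$$
|v_i(t)|^2\le C\eta+2\epsilon\sum_{s\le t}X_{is}\langle v_i(s-1),\gamma_{is}\rangle .
$$

For light $i$, the last term is a martingale. By Doob's inequality, (7) and (3), the expected squared maxima of these martingales sum over $i$ to at most

$$
C\rho^2\,\mathbb E\sum_s\sum_{i\in A_s\text{ light}}|v_i(s-1)|^2\le C\eta\,\mathbb Ev_*^2 .
$$

Thus $\mathbb Ev_*^2\le C\eta+(C\eta\,\mathbb Ev_*^2)^{1/2}$. The same argument applies to $w$, so

$$
\mathbb Ev_*^2+\mathbb Ew_*^2\le C\eta.\tag{8}
$$

*Summation by parts.* For $j\in A_t$ we have $U_j(t)=\widetilde U_j-d_{tj}(1+\epsilon X_{jt}m_t)$. Write

$$
\langle v_i(T),U(T)\rangle=\sum_t\langle v_i(t)-v_i(t-1),U(t)\rangle+\sum_t\langle v_i(t-1),U(t)-U(t-1)\rangle .
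$$

By Lemma 2, this becomes

$$
G_i=\langle v_i(T),U(T)\rangle+M_i+M_i',\tag{9}
$$

where

$$
M_i=\epsilon\sum_tX_{it}\sum_j\gamma_{itj}(1+\epsilon X_{jt}m_t)d_{tj},\qquad
M_i'=\epsilon\sum_tm_t\sum_{j\text{ light}}v_{ij}(t-1)r_j(t-1)X_{jt}.
$$

Both are bounded by $Cn^2(1+r_*)$, and both have the form required by Lemma 1. For $M_i$, expose $X_{it}$ last in each round. For $M_i'$, expose $y_t$ and the heavy outcomes first.

By (7), the value of $V$ for every $M_i$ is at most

$$
C\rho^2\sum_{t\text{ small}}\Big[\Big(\sum_jd_{tj}\big(1-p_j(t-1)\big)X_{jt}\Big)^2+|d_t|^2\Big].
$$

When (5) holds, the value of $V$ for every $M_i'$ is at most $C\eta v_*^2$, and both values are at most $n^4$. Lemma 1, (3) and (8) now give, with maxima over light $i$,

$$
\mathbb E\max_iM_i^2\le C\Lambda\rho^2\sum_t\mathbb E|d_t|^2+o(1),\qquad
\mathbb E\max_iM_i'^2\le C\Lambda\eta^2+o(1)=o(1).\tag{10}
$$

*The Stein identity.* Apply (4) to $f=\mathbf 1\{I=i\}(1-\xi_i)G_iv_{ij}(T)$, and sum over $i\ne j$. The only factor of $f$ that depends on $\xi_j$ is $G_i$. Therefore

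$$
\mathbb E\big[(1-\xi_I)G_I\langle v_I(T),U(T)\rangle\big]
=\mathbb E\Big[(1-\xi_I)\sum_j\xi_jv_{Ij}(T)w_{Ij}(T)\Big]\le\mathbb E[v_*w_*]\le C\eta .
$$

Multiply (9) at $i=I$ by $(1-\xi_I)G_I$, take expectations, and use $G(M+M')\le G^2/2+M^2+M'^2$. Together with (10) and (6), this yields

$$
\mathbb E\big[(1-\xi_I)(r_I(T)-o_I(T))^2\big]\le o(1)+C\Lambda\rho^2\sum_t\mathbb E|d_t|^2.\tag{11}
$$

*Induction on the budget.* For $k\le T$, let $\operatorname{err}(k)$ be the supremum of the left side of (11) over procedures with budget $k$. The sum $\sum_t|d_t|^2$ has one term for each flip. Consider the procedure that stops just before the round containing the $l$-th flip and outputs the coin of that flip, or any coin if there is no such flip. It has budget $l-1$, so the $l$-th term has expectation at most $\operatorname{err}(l-1)$. Hence

$$
\operatorname{err}(k)\le o(1)+C\Lambda\rho^2\sum_{l<k}\operatorname{err}(l).
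$$

The discrete Gronwall inequality gives $\operatorname{err}(T)\le o(1)\,e^{C\tau}=o(1)$. Finally, $\sum_t\mathbb E|d_t|^2\le T\operatorname{err}(T)$. ∎

At every time,

$$
\xi_j-p_j=(1-p_j)\big(U_j+(1-\xi_j)(r_j-o_j)\big).\tag{12}
$$

By (4), $\mathbb E[(1-p_I(T))U_I(T)]=0$. Lemma 3 thus gives $\mathbb P(\xi_I=1)=\mathbb Ep_I(T)+o(1)$. This proves the first claim of Proposition 1, with $\hat p=\max\{p_I(T),\alpha\}$.

**Step 5: The increments of the score.**

In this step and the next, $p_j$ means $p_j(t-1)$. Let $h_{it}=x_i(t)-x_i(t-1)$, so that $|h_{it}|\le\epsilon$.

**Lemma 4.** *For $i\in A_t$,*

$$
|\mathbb E_th_{it}|\le C\rho\min\{1,\rho|A_t|\},\qquad\mathbb E_th_{it}^2\le C\rho^2|A_t|.
$$

*There are also variables $\zeta_t\ge0$, determined by $\xi$ and the rounds before $t$, such that $\sum_t\mathbb E\zeta_t=o(T)$ and, in small rounds,*

$$
\mathbb E_th_{it}^2\le\rho^2\Big(\sum_{j\in A_t}p_j^2+\zeta_t\Big).\tag{13}
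$$

*Proof.* The first two bounds are immediate in large rounds. In a small round, omit the index $t$ and write $b=b_{it}=\tanh B$, where $B=\sum_{j\ne i}\operatorname{artanh}(\epsilon p_j)X_j$. For $a\in[0,1]^{A}$, let $\mathbb E_a$ be expectation for independent signs $X_j$ with means $\epsilon a_j$. By symmetry in $y_t$,

$$
\mathbb E_th_{it}=\rho\,\xi_i\,\mathbb E_\xi b,\qquad\mathbb E_th_{it}^2=\rho\,\mathbb E_\xi b^2 .
$$

As in (3), $\mathbb E_aB^2\le C\rho|A|$, which gives the second bound. If $f$ has two bounded derivatives and $j\ne i$, Taylor's theorem gives

$$
\frac{\partial}{\partial a_j}\mathbb E_af(B)=\rho p_j\,\mathbb E_af'(B)+O(\epsilon^3).\tag{14}
$$

Take $f=\tanh$ and integrate from $a=0$ to $a=\xi$. This shows $|\mathbb E_\xi b|\le C\rho|A|$, which gives the first bound.

For (13), start at $a=p$. In the notation of Lemma 2, $\sqrt{1-b^2}=2\sqrt{Z_1Z_{-1}}/Z$. This is an even function of $X$, so its mean under $\mathbb E_p$ may be computed with the density $Z/2$ relative to fair signs. That mean is $\prod_{j\in A\setminus\{i\}}(1-\rho p_j^2)^{1/2}$. By Jensen's inequality,

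$$
\mathbb E_pb^2\le1-\prod_{j\in A\setminus\{i\}}(1-\rho p_j^2)\le\rho\sum_{j\in A}p_j^2 .
$$

Now take $f=\tanh^2$, for which $|\mathbb E_af'(B)|\le2\mathbb E_a|B|\le C\sqrt{\rho|A|}$. Integrating (14) along the segment from $p$ to $\xi$ proves (13) with

$$
\zeta_t=C\sqrt{\rho|A_t|}\,|\Delta_t|+C\epsilon|A_t|,\qquad\Delta_t=\sum_{j\in A_t}p_j(\xi_j-p_j).
$$

In large rounds, set $\Delta_t=\zeta_t=0$.

It remains to bound $\Delta_t$. Expand one factor of $\Delta_t^2$ by (12), and apply (4) at time $t-1$. Since $\Delta_t-\Delta_t^{j\to0}\in[0,1]$,

$$
\mathbb E\Delta_t^2\le\mathbb E|A_t|+\mathbb E\big[|\Delta_t|\sqrt{|A_t|}\,|d_t|\big]
\le\mathbb E|A_t|+\tfrac12\mathbb E\Delta_t^2+\frac{\mathbb E|d_t|^2}{2\alpha^2\rho}.
$$

Lemma 3 gives $\rho\sum_t\mathbb E\Delta_t^2=o(T)$. By Cauchy–Schwarz,

$$
\sum_t\mathbb E\zeta_t\le C\sqrt T\Big(\rho\sum_t\mathbb E\Delta_t^2\Big)^{1/2}+C\epsilon T=o(T).\qquad∎
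$$

**Step 6: The growth of the largest score.**

Fix $\theta>0$ and let $\lambda=\theta\Lambda$. Define

$$
q(x)=\max\{\sigma(x),\alpha\},\qquad\Phi(x)=D(q(x)),\qquad\phi=e^{\lambda\Phi},\qquad\psi=\phi+\phi^{-1}-2 .
$$

By (2), $\Phi'=1/q$ and $\Phi''\le0$ on $(x_0,\infty)$. Thus $\psi$ is continuously differentiable, vanishes on $(-\infty,x_0]$, and satisfies

$$
\phi\le\psi+2,\qquad0\le\psi'\le\frac{\lambda\phi}{\alpha},\qquad\psi''\le\lambda^2\,\frac{\phi+1}{q^2}\quad(x\ne x_0).
$$

Since $\lambda\epsilon\to0$, uniformly for $|h|\le\epsilon$ we have

$$
\psi(x+h)\le\psi(x)+\psi'(x)h+\big(\tfrac12+o(1)\big)\lambda^2\,\frac{\phi(x)+1}{q(x)^2}\,h^2.\tag{15}
$$

Consider the potential

$$
W_t=3\alpha^{-4}K_*+\sum_i\psi(x_i(t)).
$$

Fix a round $t$. Write $A=A_t$ and $W=W_{t-1}$, and let a subscript $i$ denote evaluation at $x_i(t-1)$. We sum (15) over $i\in A$ and apply $\mathbb E_t$.

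Because $|A|\min\{1,\rho|A|\}\le\rho|A|K_*$, Lemma 4 bounds the first-order terms by $C\lambda\rho^2|A|W$.

For the second-order terms, note that $\phi/q^2$ and $q^2$ are both nondecreasing once $\lambda\ge2$. Chebyshev's sum inequality gives

$$
\sum_{i\in A}\frac{\phi_i}{q_i^2}\,\sum_{j\in A}q_j^2\le|A|\sum_{i\in A}\phi_i .
$$

This says that nothing is gained by putting coins of different quality on one panel. In a small round, $p_j\le q_j$ and $|A|\le\alpha^{-2}K_*$. So (13) gives

$$
\sum_{i\in A}\frac{\phi_i+1}{q_i^2}\,\mathbb E_th_{it}^2\le\rho^2(|A|+C\zeta_t)\sum_{i\in A}(\phi_i+\alpha^{-2})\le\rho^2(|A|+C\zeta_t)W .
$$

In a large round, $\alpha^{-2}<\rho|A|$ and $K_*=1/\rho$. The same sum is then at most $\rho\alpha^{-2}\sum_{i\in A}(\psi_i+3)\le\rho^2|A|W$.

Since $\lambda\to\infty$, the first-order terms are absorbed, and

$$
\mathbb E_tW_t\le W_{t-1}\exp\Big(\big(\tfrac12+o(1)\big)\lambda^2\rho^2(|A_t|+C\zeta_t)\Big).
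$$

Dividing $W_t$ by the product of these exponential factors gives a nonnegative supermartingale that starts at $3\alpha^{-4}K_*$. We have $\phi(x_I(T))\le W_T$, $\sum_t\zeta_t=o_P(T)$ and $\lambda^2\rho^2T=O(\Lambda)$. Markov's inequality therefore yields

$$
D(\hat p)\le\Phi(x_I(T))\le\frac1\theta+\frac\theta2\,\rho^2\Lambda N+o_P(1).
$$

The minimum of $1/\theta+\theta u/2$ over a suitable finite set of values of $\theta$ approximates $\sqrt{2u}$ as closely as we like, uniformly for $u\in[0,\tau]$. Hence $D(\hat p)\le\sqrt{2\rho^2\Lambda N}+o_P(1)$, which is the second claim of Proposition 1.

**Step 7: Fixed designs.**

The first two bounds of Lemma 4 show that $\mathbb E|x_j(t)-x_0|\le C\sqrt\eta$ for every fixed $j$ and $t$. If the panels are deterministic, it follows that

$$
\sum_t\sum_{j\in A_t}\mathbb E|p_j(t-1)-\alpha|\le CT\sqrt\eta=o(T).
$$

Add $2\sum_{j\in A_t}|p_j-\alpha|$ to $\zeta_t$. Then (13) holds with every $p_j$ replaced by $\alpha$. Step 6 now applies with $q\equiv\alpha$ and $\Phi(x)=\max\{x-x_0,0\}/\alpha$, and gives $L(\hat p)/\alpha\le\sqrt{2\rho^2\Lambda N}+o_P(1)$. This completes the proof of Proposition 1. ∎

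### A.2 Proof of Theorems 1 and 2

Take any $\tau<D(1-\delta)^2/2$. Since $\rho^2\Lambda N\le\tau$, Proposition 1 gives

$$
\mathbb P(\xi_I=1)\le D^{-1}(\sqrt{2\tau})+o(1),
$$

which is less than $1-\delta$ for small $\epsilon$. This proves Theorem 1. Replacing $D$ by $L/\alpha$ proves Theorem 2. ∎

### A.3 Proof of Corollary 1

Suppose that $\mathbb EN\le\tau_0/(\rho^2\Lambda)$ along a sequence $\epsilon\to0$. Take $\tau$ large, and stop the procedure just before it would exceed the budget $T$. By Markov's inequality, this changes the output with probability at most $\tau_0/\tau$. Since $D(\hat p)$ is bounded, Proposition 1 gives

$$
\mathbb E\hat p\ge1-\delta-\tau_0/\tau-o(1),\qquad\mathbb ED(\hat p)^2\le2\tau_0+o(1).
$$

The function $\operatorname{conv}D^2$ is continuous and nondecreasing. Jensen's inequality gives $(\operatorname{conv}D^2)(1-\delta-\tau_0/\tau)\le2\tau_0$, and we let $\tau\to\infty$.

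For the last statement, observe that $p\mapsto D(1-2\delta)^2\max\{p-1+2\delta,0\}/(2\delta)$ is convex and lies below $D^2$. ∎

### A.4 Proof of Theorem 3

Here $\Lambda=2\log(1/\epsilon)$ and no part of the key is revealed. We work in the filtration generated by $\xi$ and the entries read so far. Let $m_t=\tanh(\beta\sum_j\xi_jX_{jt})$, where the sum runs over the entries of question $t$ read so far. This is the conditional mean of $y_t$, so it is a martingale. Its increments $\partial m_t$ are at most $\beta$ in absolute value, and each step changes at most one $m_t$.

The likelihood factors over questions. As in Step 1, the final odds $r_i$ of a light coin satisfy

$$
\mathbb P(\xi_I=1)=\mathbb E[(1-\xi_I)r_I],\qquad\log r_i\le x_0+\epsilon\sum_tX_{it}m_t,\tag{16}
$$

where the sum runs over the questions put to coin $i$.

Split that sum into an *early* part, from the first $k_0=\lfloor1/(\rho\Lambda^2)\rfloor$ flips of the coin, and a *late* part. At most $T/k_0$ coins have a late part, and we index these parts by the order in which they begin. Parts that belong to heavy coins or never begin are set to zero.

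Each part has the form $M=\epsilon\sum_{t\in S}X_{it}m_t$, for a set $S$ that grows predictably. Evaluated at the current values of $m_t$, it is a martingale with increments at most $\epsilon$. The sum of its squared increments is

$$
[M]=\rho\Big(\sum_{t\in S}m_t^2-2\sum_{\text{steps}}\mathbf 1\{t\in S\}\,m_t\,\partial m_t\Big).
$$

The first sum uses final values. In the second, $t$ is the question read at the step, and $S$ and $m_t$ are taken just before it.

For an early part, the first sum is at most $k_0$. For any part, it is at most $\sum_tm_t^2\le\beta^2T+2\sum_{\text{steps}}m_t\,\partial m_t$. Hence

$$
[M]\le v+\rho Y,
$$

where $Y$ is a martingale with increments at most $2\beta$. Here $v=\Lambda^{-2}$ for early parts and $v=\rho\beta^2T$ for late parts.

Let $1\le\lambda\le2\Lambda^2$ and $\lambda'=(\frac12+\lambda\epsilon)\lambda^2$. The inequality $\log(1+u)\ge u-u^2/2-|u|^3$, valid for $|u|\le1/2$, gives $\mathbb Ee^{\lambda M-\lambda'[M]}\le1$. Therefore

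$$
\big\|e^{M-\lambda'\rho Y/\lambda}\big\|_\lambda\le e^{\lambda'v/\lambda},
$$

where $\|\cdot\|_\lambda$ is the $L^\lambda$ norm. The Azuma–Hoeffding bound gives $\mathbb Ee^{u\rho Y}\le e^{2u^2\rho^2\beta^2T}=1+o(1)$ whenever $|u|$ is at most a fixed power of $\Lambda$. Hölder's inequality with exponents $\lambda$ and $\lambda(\Lambda-1)$ now bounds the norm of $e^M$ in $L^{\lambda(1-1/\Lambda)}$. After renaming the exponent, any $n'$ parts with the same $v$ satisfy, for $1\le\lambda\le\Lambda^2$,

$$
\big\|\max e^M\big\|_\lambda\le\exp\Big(\frac{\log n'}\lambda+\big(\tfrac12+o(1)\big)\lambda v+o(1)\Big).
$$

For the early parts, take $n'=n$ and $\lambda=\Lambda^{3/2}$. The bound is $e^{o(1)}$. For the late parts, $\log n'=(1+o(1))\Lambda$ and $v=(1+o(1))\tau/\Lambda$. With $\lambda=\Lambda\sqrt{2/\tau}$, the bound is $e^{\sqrt{2\tau}+o(1)}$.

Applying Hölder's inequality in (16) gives

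$$
\mathbb P(\xi_I=1)\le e^{x_0+\sqrt{2\tau}+o(1)}\,\mathbb P(\xi_I=0)^{1-o(1)}.
$$

So $\delta$-probable correctness along a sequence $\epsilon\to0$ forces $L(1-\delta)\le\sqrt{2\tau}$. ∎

## B Proofs of Upper Bounds

We keep the notation $\rho=\epsilon^2$, and write $Q$ for the standard normal upper tail. We use the following form of the Cramér–Feller theorem (Feller, 1943). Let $Y_t$ be independent and centered, with $\sum_t\mathbb EY_t^2=1$ and $|Y_t|\le b$. If $z\ge0$ and $b(1+z)^3$ is below a small absolute constant, then

$$
\mathbb P\Big(\sum_tY_t>z\Big)=\big(1+O(b(1+z)^3)\big)\,Q(z).\tag{17}
$$

### B.1 Proof of Theorem 4

Algorithm 2 uses at most $T$ flips and panels of at most $K$ coins. Also $\log\omega=(1-\nu+o(1))\Lambda/R$.

Let $\mathcal H_k$ record, for the stages before $k$, the key, the types and outcomes of the referees, and which candidates passed. We prove by induction that stage $k$ is reached with probability tending to one, and that given $\mathcal H_k$ the $n_k$ coins in hand have i.i.d. Bernoulli$(\pi_k)$ types, where $\pi_k\to\sigma(u_k)$ in probability. This holds for $k=0$, and the case $k=R$ is the theorem.

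**The referees.** Let $k<R$, and let $m=\lfloor T/(Rn_k)\rfloor$ be the number of rounds in the stage. We have $n_k\to\infty$ and $n_k\le T^{(1-\nu)/2}$. Hence $\rho n_k\to0$, $m\to\infty$ and $mn_k\sim T/R$.

There are $(1-o(1))n_k$ referees, and their heavy fraction tends to $\sigma(u_k)$ in probability. Given their types, the variables $y_tc_t$ are i.i.d., with second moment $(1+o(1))n_k$ and fourth moment $O(n_k^2)$. Since $\rho mn_k\to\infty$, Chebyshev's inequality gives

$$
|c|^2=(1+o_P(1))\,mn_k,\qquad\sum_ty_tc_t=(\sigma(u_k)+o_P(1))\,\epsilon mn_k .
$$

Put $\mu=\epsilon\sum_ty_tc_t/|c|$. Then $\mu=(\sigma(u_k)+o_P(1))\sqrt{\tau/(R\Lambda)}$, so

$$
z\mu\to\frac{(1-\nu)\sqrt{2\tau}}{R}\,\sigma(u_k)=u_{k+1}-u_k\quad\text{in probability}.\tag{18}
$$

With probability tending to one, we also have $\max_t|c_t|/|c|\le n_k/|c|=O(T^{-\nu/2})$.

**The candidates.** Condition further on the key and on the referees' types and outcomes in this stage. The candidates are then i.i.d. The statistic $\sum_tc_tX_{it}/|c|$ has mean 0 and variance 1 for a light candidate. It has mean $\mu$ and variance $1-\rho$ for a heavy one. Since $z=O(\sqrt{\log T})$, (17) gives the pass probabilities

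$$
P_0=(1+o_P(1))\,Q(z),\qquad P_1=(1+o_P(1))\,Q\Big(\frac{z-\mu}{\sqrt{1-\rho}}\Big).
$$

Here $z\to\infty$, $\mu\to0$ and $\rho z^2\to0$. The estimate $Q(z)\sim e^{-z^2/2}/(z\sqrt{2\pi})$ therefore gives $P_1/P_0=e^{z\mu+o_P(1)}$.

Both pass probabilities are $\omega^{-(1-\nu)+o_P(1)}$. The number of candidates that pass is thus conditionally binomial with mean $n_{k+1}\,\omega^{\nu+o_P(1)}$, and is at least $n_{k+1}$ with probability tending to one. Given which candidates passed, their types are i.i.d., with odds

$$
\frac{\pi_{k+1}}{1-\pi_{k+1}}=\frac{\pi_k}{1-\pi_k}\cdot\frac{P_1}{P_0}.
$$

By (18), $\pi_{k+1}\to\sigma(u_{k+1})$ in probability. ∎

### B.2 Proof of Corollaries 2 and 3

For $R=1$, Theorem 4 gives $L(\sigma(u_1))=(1-\nu)\alpha\sqrt{2\tau}$. If $\tau>L(1-\delta)^2/(2\alpha^2)$ and $\nu$ is small, then $\sigma(u_1)>1-\delta$. This proves Corollary 2.

The recursion for $u_k$ is Euler's scheme on $[0,1]$ for the equation $u'=(1-\nu)\sqrt{2\tau}\,\sigma(u)$. By (2), $D(\sigma(u_R))\to(1-\nu)\sqrt{2\tau}$ as $R\to\infty$. For any $\tau>D(1-\delta)^2/2$ we can therefore fix $\nu$ and $R$ with $\sigma(u_R)>1-\delta$. This gives the budget in Corollary 3.

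For the expected cost, take $\delta'<\delta$. Up to an arbitrarily small error, the point $\big(1-\delta',(\operatorname{conv}D^2)(1-\delta')\big)$ is a convex combination of two points on the graph of $D^2$. Choose between the two corresponding procedures at random, with those weights, where the point $(\alpha,0)$ corresponds to outputting an unflipped coin. Letting $\delta'\uparrow\delta$ completes the proof. ∎
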